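# The Minimal Penalty for Strongly Consistent Bayesian Network Learning, With and Without a Known Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the selection of a Bayesian network on a fixed set of finite-valued variables by an information criterion that charges $d_n/2$ per parameter, where $d_n=o(n)$. For every distribution and every candidate family containing a correct structure, we give a series whose convergence is necessary and sufficient for strong consistency. The only exception is a degenerate case in which every penalty bounded away from zero works. The penalty need not be monotone, and we assume no ordering, positivity or faithfulness.

We then determine the worst case over distributions. Let variable $j$ take $a_j+1$ values. For positive distributions and a known ordering, the critical penalty is $(2\log\log n+(\mu+2)\log\log\log n)/\mu$, where $\mu=\min_{i<j}a_ia_j$. If the ordering is unknown, faithfulness is not assumed, and each cardinality is repeated often enough, then $\mu$ is replaced by $\gcd_{i<j}a_ia_j$. Moreover, the coefficient of $\log\log\log n$ becomes exponential in the number of variables.

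## 1 Introduction

Consider the task of recovering a Bayesian network (BN) structure from independent and complete examples $x^n=(x_1,\dots,x_n)$ of $X=(X^{(1)},\dots,X^{(N)})$, $N\ge2$.

The variable $X^{(j)}$ takes values in $\{0,\dots,\alpha_j-1\}$, $\alpha_j\ge2$, and $X$ has law $P$ on the product $\mathcal X$ of these sets. Put $V=\{1,\dots,N\}$ and $a_j=\alpha_j-1$. For $S\subseteq V$, write $X^S=(X^{(j)})_{j\in S}$ and $\alpha(S)=\prod_{j\in S}\alpha_j$.

A structure $G$ is a directed acyclic graph on $V$, with parent sets $\pi_j$. It is *correct* if, along a topological order, each $X^{(j)}$ is independent of its predecessors given $X^{\pi_j}$. Equivalently, $P$ factorizes according to $G$. We call $P$ *faithful* if its conditional independences are exactly those implied by some structure.

We fix a family $\mathcal G$ of candidates that contains a correct structure, and minimize over it

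$$L(G,x^n)=H(G,x^n)+\frac{k(G)}2d_n. \tag{1}$$

Here, with $\hat P_n$ the empirical distribution,

$$H(G,x^n)=-\sum_{t=1}^n\sum_{j\in V}\log\hat P_n(x_t^{(j)}\mid x_t^{\pi_j}),\qquad k(G)=\sum_{j\in V}a_j\,\alpha(\pi_j).$$

The penalty belongs to the set $D$ of nonnegative sequences with $d_n/n\to0$. The two main families are $\mathcal G_{\rm all}$, consisting of all structures, and $\mathcal G_{\rm ord}$, consisting of those with $\pi_j\subseteq\{1,\dots,j-1\}$.

A correct structure in $\mathcal G$ is *optimal* if it has the least number $k_*$ of parameters among the correct ones. The sequence $\{d_n\}$ is *strongly consistent* for $(\mathcal G,P)$ if, with probability one, every minimizer of (1) is optimal for all large $n$. For $\mathcal G_{\rm ord}$ and positive $P$, the optimal structure is unique and this is the usual notion. Without faithfulness, a sparsest correct structure is the customary target (compare Raskutti and Uhler, 2018, who count links).

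Hannan and Quinn (1979) found the border $2\log\log n$ for autoregression. Suzuki (2005, Theorem 3; see also Suzuki, 2006) states the same border for $\mathcal G_{\rm ord}$ under an identifiability assumption: penalties above it by a constant factor are strongly consistent, and penalties below it by a constant factor are not. Slobodianik, Zaporozhets and Madras (2009) proved strong consistency and a law of the iterated logarithm (LIL) for the Bayesian score of binary networks.

The closest general result is due to Gassiat and van Handel (2013, Theorem 2.6 and Remark 2.8). They give the exact LIL constant for likelihood ratios of nested models, and observe that for regular models it does not depend on the dimensions. The leading constant for $\mathcal G_{\rm ord}$ and positive $P$ follows from their work. None of these results decides what happens at the border. Nor do they find the border for an unknown ordering, where the competing correct models need not be nested.

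Theorem 1 of this paper characterizes the strongly consistent sequences in $D$ for each $(\mathcal G,P)$, outside a degenerate case. Theorems 2 and 3 solve the worst-case problem in terms of three integers $g\le\mu_0\le\mu$:

$$\mu=\min_{i<j}a_ia_j,\qquad g=\gcd_{i<j}a_ia_j,$$

$$\mu_0=\min\{a_j(\alpha(\pi)-\alpha(\pi')):\ j\in V,\ \pi,\pi'\subseteq\{1,\dots,j-1\},\ \alpha(\pi)>\alpha(\pi')\}.$$

For penalties of the form

$$d_n=\frac{2\log\log n+\theta\log\log\log n}{u}, \tag{2}$$

the answers are as follows.

| Candidates | Distributions | Critical $u$ | At the critical $u$ |
|---|---|---|---|
| $\mathcal G_{\rm ord}$ | positive | $\mu$ | consistent iff $\theta>\mu+2$ |
| $\mathcal G_{\rm all}$ | positive and faithful | $\mu$ | consistent iff $\theta>\mu+2$ |
| $\mathcal G_{\rm ord}$ | all | $\mu_0$ | not determined here |
| $\mathcal G_{\rm all}$, each cardinality repeated often enough | all, or all positive | $g$ | critical $\theta$ is of order $\lvert\mathcal X\rvert$ |

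The last row (Theorem 3) is the main finding, and two examples show its size. Take four variables with 100 values and four with 101 values, and let $P$ range over positive distributions. The border is $(2/9801)\log\log n$ if the ordering is known, and $2\log\log n$ if it is not. For $N\ge4$ binary variables, $\theta>3$ suffices with a known ordering, while $\theta>2^{N-4}+2$ is necessary without one.

Theorem 3 also shows that the lower half of Theorem 3 of Suzuki (2005) needs correction for fixed nonbinary alphabets. If all variables are ternary, then $g=4$, and $d_n=\log\log n$ is strongly consistent for every $P$. The discrepancy arises in equation (14) of that paper, where a limit superior is moved inside a sum of squares.

Section 2 reduces the errors to a Gaussian problem, and Section 3 proves the three theorems. Below, $C$ and $\kappa$ are positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

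## 2 Error probabilities

A selection fails either because it is correct with too many parameters, or because it is not correct. We treat the two cases separately.

### 2.1 Error for extra parameters

Let $\mathcal H$ be the space of mean-zero functions on the support of $P$, with $\langle f,f'\rangle=E[ff']$, and let $p=\dim\mathcal H<|\mathcal X|$. Conditional expectation given $X^S$ is an orthogonal projection $E_S$ of $\mathcal H$. For a correct $G$, put

$$\Pi_G=\sum_{j\in V}\big(E_{\pi_j\cup\{j\}}-E_{\pi_j}\big). \tag{3}$$

The $j$th summand projects onto the functions $f$ of $(x^{(j)},x^{\pi_j})$ with $E_{\pi_j}f=0$. Since $G$ is correct, such an $f$ also has conditional mean zero given all predecessors of $j$. Thus the summands have mutually orthogonal ranges, and $\Pi_G$ is an orthogonal projection. If $P$ is positive, its rank is $k(G)$.

Define

$$F(z)=\max_G\min_{G_*}\frac{\langle z,(\Pi_G-\Pi_{G_*})z\rangle^+}{k(G)-k_*},\qquad F_n=\max_G\min_{G_*}\frac{2\{H(G_*,x^n)-H(G,x^n)\}^+}{k(G)-k_*}.$$

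Here $G$ runs over the correct nonoptimal members of $\mathcal G$, $G_*$ runs over the optimal ones, and an empty maximum is zero. A difference of two orthogonal projections has norm at most one, so

$$F(\lambda z)=\lambda^2F(z),\qquad |F(z)-F(w)|\le\|z-w\|\,\|z+w\|. \tag{4}$$

With $Z$ standard Gaussian in $\mathcal H$, let

$$c=c(\mathcal G,P)=\max_{\|z\|\le1}F(z),\qquad Q(t)=\Pr(F(Z)\ge t).$$

**Proposition 1** *The examples can be defined together with a standard Brownian motion $B$ in $\mathcal H$ so that $F_n-F(U_n)\to0$ almost surely, where $U_n=B(n)/\sqrt n$.*

Proof: Put $Z_n=\sqrt n(\hat P_n/P-1)\in\mathcal H$. Then $\sqrt nZ_n=\sum_{t\le n}\xi_t$, where $\xi_t=1_{\{x_t\}}/P-1$. Since $\langle\xi_t,f\rangle=f(x_t)$, the $\xi_t$ are bounded and i.i.d., with mean zero and identity covariance. Partial sums of such vectors can be coupled with $B$ so that the difference is $O(n^{1/4})$ almost surely (Einmahl, 1989). Hence $\|Z_n-U_n\|=O(n^{-1/4})$, and by the LIL $\|Z_n\|=O(\sqrt{\log\log n})$.

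Let $D_S$ be the Kullback divergence of the $S$-marginal of $\hat P_n$ from that of $P$. The ratio of these marginals is $1+E_SZ_n/\sqrt n$. Expanding $(1+v)\log(1+v)$ gives $2nD_S=\|E_SZ_n\|^2+o(1)$ almost surely. For a correct $G$, therefore,

$$-2H(G,x^n)-2\sum_t\log P(x_t)=2n\sum_j\big(D_{\pi_j\cup\{j\}}-D_{\pi_j}\big)=\langle Z_n,\Pi_GZ_n\rangle+o(1).$$

Thus $F_n-F(Z_n)\to0$, and $F(Z_n)-F(U_n)\to0$ by (4). ∎

**Lemma 1** *Suppose $c>0$. There is a constant $R$ such that, for $t\ge1$ and $y\ge0$:*

1. *$Q(t+y)\ge e^{-Cy}Q(t)$ and $(t+y)Q(t+y)\le Ce^{-\kappa y}\,tQ(t)$.*
2. *$\log Q(t)\sim-t/(2c)$ as $t\to\infty$.*
3. *$\Pr(\|Z\|^2\ge Rt)\le Ce^{-t}Q(t)$.*
4. *Suppose all optimal structures have the same projection $\Pi_*$. Then $c$ is the largest eigenvalue of the operators $(\Pi_G-\Pi_*)/(k(G)-k_*)$. If $r$ is its largest multiplicity in any one of them, then $Q(t)\asymp t^{r/2-1}e^{-t/(2c)}$.*

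Proof: By homogeneity,

$$Q(t)=(t/2\pi)^{p/2}\,\Phi(t),\qquad \Phi(t)=\int_{F(w)\ge1}e^{-t\|w\|^2/2}\,dw.$$

The least value of $\|w\|^2$ on the domain of integration is $1/c$. By (4), every neighbourhood of a minimizing point meets the domain in a set of positive measure. This gives part 2.

By Hölder's inequality, $\Phi$ is log-convex. So for $t\ge1$, the quantity $-\Phi'/\Phi$ lies between $1/(2c)$ and its value at $t=1$. This gives part 1. Part 3 follows from $Q(t)\ge\kappa e^{-Ct}$ and $\Pr(\|Z\|^2\ge x)\le2^{p/2}e^{-x/4}$.

In part 4, $F$ is the positive part of a maximum of finitely many quadratic forms. Forms whose top eigenvalue is below $c$ have tails that are smaller by an exponential factor. Each remaining form is distributed as $c\chi^2_{r'}+Y$, where $r'\le r$, $Y$ is independent of the first term, and $Ee^{\lambda Y}<\infty$ for some $\lambda>1/(2c)$. Condition on $Y$ and use $\Pr(\chi^2_{r'}\ge x)\asymp(1+x)^{r'/2-1}e^{-x/2}$ for $x\ge0$. The tail of such a form is then $\asymp t^{r'/2-1}e^{-t/(2c)}$. ∎

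Part 1 implies that, for each fixed $y\ge0$,

$$Q(t-y)\le C_yQ(t),\qquad t\ge1. \tag{5}$$

### 2.2 Error for missing links

**Proposition 2** *Let $\{d_n\}\in D$. Almost surely, for all large $n$, every minimizer of (1) is correct, and*

$$F_n<d_n\ \Rightarrow\ \text{every minimizer is optimal},\qquad F_n>d_n\ \Rightarrow\ \text{no minimizer is optimal}.$$

Proof: Almost surely, $L(G,x^n)/n$ converges to the sum over $j$ of the conditional entropies of $X^{(j)}$ given $X^{\pi_j}$. By the chain rule, this sum is at least the entropy of $X$, with equality exactly when $G$ is correct. This proves the first assertion.

If $F_n<d_n$, each correct nonoptimal structure has a larger value of $L$ than some optimal one. If $F_n>d_n$, some correct nonoptimal structure has a smaller value than all optimal ones. ∎

In particular, $Q(t)$ is the limiting error probability of the constant penalty $d_n=t>0$.

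## 3 Strong Consistency of Model Selection

### 3.1 An exact test

An isolated small value of $d_n$ must be given its proper weight. We therefore put

$$b_n=\max(d_n,2),\qquad \tilde d_n=\min_{m\ge1}\ b_m\max\Big(\frac mn,\frac nm\Big).$$

If $d_n\ge2$ is nondecreasing and $d_n/n$ is nonincreasing, then $\tilde d_n=d_n$.

**Theorem 1** *Let $P$ be any distribution, let $\mathcal G$ contain a correct structure, and let $\{d_n\}\in D$.*

1. *If $c>0$, then $\{d_n\}$ is strongly consistent if and only if*
$$J:=\sum_{n=1}^\infty\frac{\tilde d_n}{n}\,Q(\tilde d_n)<\infty.$$
*If $J=\infty$, then almost surely there are infinitely many $n$ at which no minimizer is optimal.*
2. *If $c=0$, then $\{d_n\}$ is strongly consistent whenever $\liminf d_n>0$.*

This is a test of Kolmogorov–Erdős–Feller type, and the proof follows the classical plan of a maximal inequality and a second moment bound (Erdős, 1942; Feller, 1943). See Einmahl (2021) for Euclidean norms, and Weber (1990) for the LIL along arbitrary subsequences. Here the boundary is arbitrary and $F$ need not be convex, so we prove both estimates from (4). In the next two lemmas, $c>0$.

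**Lemma 2** *For $t\ge2$ and $m\ge1$,*

$$\Pr\big(F(U_n)\ge t-1\text{ for some }n\text{ with }|\log(n/m)|\le1/t\big)\le CQ(t).$$

Proof: Let $\tau$ be the first such $n$, and put $T=me^{1/t}$ and $U_T=B(T)/\sqrt T$. If $\tau$ exists, then $\rho^2:=\tau/T\ge1-2/t$.

Given the past at time $\tau$, we have $\|B(T)-B(\tau)\|^2\le T-\tau$ with probability at least $\Pr(\|Z\|\le1)$. In that case $\|U_T-\rho U_\tau\|^2\le2/t$, and (4) gives

$$F(U_T)\ge(1-2/t)(t-1)-2\sqrt{2/t}\,\|U_T\|-2/t.$$

So either $\|U_T\|^2\ge Rt$ or $F(U_T)\ge t-4-2\sqrt{2R}$. By Lemma 1(3) and (5), these events have probability at most $CQ(t)$. ∎

**Lemma 3** *Let $Z'=\rho Z+\sqrt{1-\rho^2}\,Y$, where $Y$ is an independent copy of $Z$ and $0\le\rho<1$. Let $2\le t\le t'$, and put $q=\Pr(F(Z)\ge t,\ F(Z')\ge t')$. Then*

$$q\le CQ(t)\,e^{-\kappa(t'-\rho^2t)},\qquad\text{and}\qquad q\le CQ(t)Q(t')\quad\text{if }\rho\le1/t'.$$

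Proof: Put $\delta=1-\rho^2$ and $\Delta=t'-\rho^2t$, so that $\delta t'\le\Delta\le t'$. By Lemma 1, the events $F(Z)\ge t+\Delta/2$ and $\|Z\|^2\ge Rt'$ have probability at most $CQ(t)e^{-\kappa\Delta}$. Outside them, $F(Z')\ge t'$ and (4) imply

$$\Delta/2\le2\sqrt{R\Delta}\,\|Y\|+\|Y\|^2.$$

Hence $\|Y\|^2\ge\kappa\Delta$. Since $Y$ is independent of $Z$, the first bound follows.

The density of $(Z,Z')$ relative to that of $(Z,Y)$ is

$$\delta^{-p/2}\exp\frac{2\rho\langle z,z'\rangle-\rho^2(\|z\|^2+\|z'\|^2)}{2\delta}\le\delta^{-p/2}\exp\frac{\rho(\|z\|^2+\|z'\|^2)}{2(1+\rho)}.$$

For $\rho\le1/t'\le1/2$, the law of $(Z,Z')$ is therefore at most $C$ times that of $\sqrt{1+\rho}\,(Z,Y)$. Thus

$$q\le CQ\Big(\frac t{1+\rho}\Big)Q\Big(\frac{t'}{1+\rho}\Big)\le CQ(t-1)Q(t'-1),$$

and (5) applies. ∎

Proof of Theorem 1: If $c=0$, then $F_n\to0$ by Proposition 1, and Proposition 2 gives part 2. Assume $c>0$.

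Call $K\subseteq\mathbb N$ *separated* if $|\log(n/m)|\ge1/\min(b_m,b_n)$ for all distinct $m,n\in K$. Put $\Sigma(K)=\sum_{m\in K}Q(b_m)$.

*Step 1: $\Sigma(K)\le CJ$ for every separated $K$.* The sets $I_m=\mathbb N\cap(me^{-1/b_m},m]$, $m\in K$, are disjoint, and

$$\sum_{n\in I_m}\frac1n\ge1-e^{-1/b_m}\ge\frac1{2b_m}.$$

On $I_m$ we have $2\le\tilde d_n\le b_me^{1/b_m}\le b_m+2$. By Lemma 1(1), $\tilde d_nQ(\tilde d_n)\ge\kappa b_mQ(b_m)$ there. Summing proves the claim.

*Step 2: there is a separated $K$ such that $\Sigma(K)<\infty$ if and only if $J<\infty$.* If $b_n\not\to\infty$, take an infinite set $K$ on which $b_n$ is bounded and whose successive ratios exceed $e$. It is separated and $\Sigma(K)=\infty$, so $J=\infty$ by Step 1.

If $b_n\to\infty$, list the positive integers in nondecreasing order of $b_n$. Put $n$ into $K$ unless $|\log(n/m)|<1/b_m$ for some $m$ already in $K$. The resulting set is separated, and

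$$\text{each }n\text{ has an }m\in K\text{ with }b_m\le b_n\text{ and }|\log(n/m)|<1/b_m. \tag{6}$$

Apply (6) to the index attaining the minimum in the definition of $\tilde d_n$. This yields $m\in K$ such that, with $s=|\log(n/m)|$,

$$\tilde d_n\ge b_me^{s-1/b_m}\ge b_m-1+b_ms.$$

By Lemma 1(1), $\tilde d_nQ(\tilde d_n)\le Cb_mQ(b_m)e^{-\kappa b_ms}$. For $\lambda>0$, comparison with an integral gives

$$\sum_n\frac1n\,e^{-\lambda|\log(n/m)|}\le\frac1m+\frac2\lambda.$$

Hence $J\le C\sum_{m\in K}(1+b_m/m)Q(b_m)$. Since $b_m/m$ is bounded, this and Step 1 prove the claim.

*Step 3: suppose $\Sigma(K)<\infty$.* Then $b_n\to\infty$ and (6) holds. Apply Lemma 2 with $t=b_m$ for each $m\in K$, and use the Borel–Cantelli lemma. Almost surely $F(U_n)<b_n-1=d_n-1$ for all large $n$. Propositions 1 and 2 give strong consistency.

*Step 4: suppose $\Sigma(K)=\infty$.* Let $A_m=\{F(U_m)\ge b_m+1\}$, so that $\Pr(A_m)\asymp Q(b_m)$. Fix $m\in K$, and consider $n\in K\setminus\{m\}$ with $b_n\ge b_m$. With $s=|\log(n/m)|$, the pair $(U_m,U_n)$ has the law in Lemma 3 for $\rho=e^{-s/2}$.

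If $s\ge2\log b_n$, then $\Pr(A_m\cap A_n)\le CQ(b_m)Q(b_n)$.

Group the remaining $n$ by $l=\lfloor b_n-b_m\rfloor$, and put $h=b_m+l+1$, so that $h/2\le b_n<h$. Within a group, the points $\log n$ are at least $1/h$ apart and lie within $2\log h$ of $\log m$. Also,

$$b_n-\rho^2b_m\ge\max\{l,(1-e^{-s})b_n\}\ge l/2+h\min(s,1)/8.$$

By Lemma 3, the sum of $\Pr(A_m\cap A_n)$ over the group is at most

$$CQ(b_m)\,e^{-\kappa l/2}\Big\{2\sum_{i\ge0}e^{-\kappa i/8}+(4h\log h+1)e^{-\kappa h/8}\Big\}\le CQ(b_m)\,e^{-\kappa l/2}.$$

Now sum over $l$ and $m$. With $\Sigma_T=\sum_{m\in K,\,m\le T}\Pr(A_m)\to\infty$, we obtain

$$\sum_{m,n\in K,\ m,n\le T}\Pr(A_m\cap A_n)\le C(\Sigma_T+\Sigma_T^2).$$

By the lemma of Kochen and Stone (1964), infinitely many $A_m$ occur with positive probability. This event is invariant under finite permutations of the increments $B(n)-B(n-1)$, so it has probability one by the Hewitt–Savage law. Hence $F_m>d_m$ infinitely often, and Proposition 2 completes the proof. ∎

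For $u,r>0$, write

$$J(u,r)=\sum_{n=1}^\infty\frac1n\,\tilde d_n^{\,r/2}\,e^{-u\tilde d_n/2}.$$

We record two facts about this series.

First, its convergence forces $d_n\to\infty$. Indeed, if $\tilde d_m\le A$, then $\tilde d_n\le2A$ on $(m/2,m]$, and these terms contribute at least a positive amount depending only on $A,u,r$.

Second, consider (2), taken to be constant on a long initial segment so that $\tilde d_n=d_n$. The terms are then $\asymp n^{-1}(\log n)^{-1}(\log\log n)^{(r-\theta)/2}$. Hence

$$J(u,r)<\infty\iff\theta>r+2. \tag{7}$$

**Corollary 1** *Let $c>0$ and $\{d_n\}\in D$. The sequence is strongly consistent if $\liminf d_n/\log\log n>2c$, and it is not if $\limsup d_n/\log\log n<2c$. In the situation of Lemma 1(4), it is strongly consistent if and only if $J(1/c,r)<\infty$.*

Proof: For $d_n=2c'\log\log n$, the terms of $J$ are $n^{-1}(\log n)^{-c'/c+o(1)}$ by Lemma 1(2). By Lemma 1(1), enlarging the penalty preserves the convergence of $J$. This proves the first two statements. The last follows from Lemma 1(4). ∎

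### 3.2 Known ordering, or faithful distributions

**Theorem 2**

1. *For $\{d_n\}\in D$, the following are equivalent:*
   - *$J(\mu,\mu)<\infty$;*
   - *$\{d_n\}$ is strongly consistent for $(\mathcal G_{\rm ord},P)$ for every positive $P$;*
   - *$\{d_n\}$ is strongly consistent for $(\mathcal G_{\rm all},P)$ for every positive faithful $P$.*
2. *The maximum of $c(\mathcal G_{\rm ord},P)$ over all distributions $P$ is $1/\mu_0$.*

Proof of Theorem 2: For part 1, call a link $i\to j$ *covered* if $\pi_j=\pi_i\cup\{i\}$. In both settings there is a correct $G_*$ from which every correct candidate can be reached, through acyclic graphs, by adding links and reversing covered links.

For $\mathcal G_{\rm ord}$, this holds because positivity makes the correct parent sets of each node closed under intersection. For faithful $P$, it follows from Chickering (2002, Theorem 4): such a sequence leads from $G_*$ to $G$ whenever all independences implied by $G$ are implied by $G_*$.

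Reversing a covered link preserves correctness and $k$. It also preserves (3), because the two affected terms add up to $E_{\pi_i\cup\{i,j\}}-E_{\pi_i}$. Adding a link $i\to j$ preserves correctness, enlarges the range of (3), and raises $k$ by $a_ia_j\alpha(\pi_j)\ge\mu$.

Hence all optimal structures share the projection $\Pi_*=\Pi_{G_*}$. For every other correct $G$, the operator $\Pi_G-\Pi_*$ is a projection of rank $q=k(G)-k_*\ge\mu$. Therefore

$$Q(t)\le\sum_G\Pr(\chi^2_q\ge qt)\le Ct^{\mu/2-1}e^{-\mu t/2}.$$

The uniform distribution is positive and faithful, and a single link attains $q=\mu$ for it. So the reverse bound holds for that distribution. Part 1 now follows from Theorem 1.

For part 2, correctness in $\mathcal G_{\rm ord}$ is a separate condition on each parent set. An optimal structure therefore minimizes each term of $k$ separately. Every positive gap $k(G)-k_*$ is then at least $\mu_0$, and $c\le1/\mu_0$.

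Let $(j,\pi,\pi')$ attain $\mu_0$. The two sets are disjoint, since deleting a common element would reduce the difference. If $\pi'=\emptyset$, the uniform distribution has $c\ge1/\mu_0$.

Otherwise, let $\zeta$ be a fair bit. Given $\zeta$, generate $X^\pi$, $X^{\pi'}$ and $X^{(j)}$ independently, as follows.

- In each of $\pi$ and $\pi'$, the string of indicators $1[X^{(i)}\ne0]$ is uniform among strings of parity $\zeta$. Nonzero values are chosen uniformly and independently.
- The law of $X^{(j)}$ is positive, and is different for $\zeta=0$ and $\zeta=1$.

All other variables are uniform and independent of everything else.

The bit $\zeta$ is a function of $X^\pi$, and also of $X^{\pi'}$. It is independent of any set of predecessors of $j$ that contains neither $\pi$ nor $\pi'$. So the correct parent sets of $j$ are the supersets of $\pi$ or of $\pi'$, and every optimal structure has $\pi_j=\pi'$.

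Since $\alpha(\pi)\ge3$, there is a nonzero $f(X^\pi)$ with $E[f\mid\zeta]=0$. Put

$$z=f(X^\pi)\,\{1[X^{(j)}=0]-P(X^{(j)}=0\mid\zeta)\}\ne0.$$

Replace $\pi'$ by $\pi$ in any optimal $G_*$, obtaining a correct $G$. Then $z$ lies in the range of the $j$th summand of $\Pi_G$. It is thus orthogonal to the other summands, which $G$ shares with $G_*$. Also $E_{\pi'\cup\{j\}}z=0$.

Hence $\Pi_Gz=z$, and $\Pi_{G_*}z=0$ for every optimal $G_*$. Since $k(G)-k_*=\mu_0$, we get $c\ge1/\mu_0$. ∎

### 3.3 Unknown ordering

Without an ordering or faithfulness, two nonnested correct structures can have almost the same number of parameters. We show that the difference can be as small as arithmetic allows. Write $a(S)=\prod_{j\in S}a_j$.

**Assumption 1** There are disjoint sets $V_1,V_2\subseteq V$ carrying the same cardinalities with the same multiplicities, and families $M_s$ of disjoint pairs in $V_s$ ($s=1,2$), such that

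$$\sum_{e\in M_2}a(e)-\sum_{e\in M_1}a(e)=g.$$

This is a condition on the cardinalities only. Let $A$ be the set of values taken by the $a_j$. If each value occurs at least twice, Bézout's identity gives $g=\sum_{a,a'\in A}\lambda_{aa'}\,aa'$ with integers $\lambda_{aa'}$ depending only on $A$.

Place $|\lambda_{aa'}|$ pairs of nodes with values $(a,a')$ in each of $V_1$ and $V_2$. Put those of $V_2$ into $M_2$ if $\lambda_{aa'}>0$, and those of $V_1$ into $M_1$ if $\lambda_{aa'}<0$. This shows that Assumption 1 holds once each value occurs at least $4\sum|\lambda_{aa'}|$ times, with $\alpha(V_1)$ depending only on $A$.

Two cases are worth noting.

- If all cardinalities are equal, $N\ge4$ suffices. Take $|V_1|=|V_2|=2$, $M_1=\emptyset$ and $M_2=\{V_2\}$.
- If $A=\{a,a+1\}$, four variables of each kind suffice, because $a^2+(a+1)^2-2a(a+1)=1=g$.

**Theorem 3** *Let $\{d_n\}\in D$.*

1. *For every $P$ and every $\mathcal G$ containing a correct structure, $c\le1/g$. Moreover, $\{d_n\}$ is strongly consistent if $J(g,|\mathcal X|)<\infty$.*
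2. *Under Assumption 1, there are a positive $P$ and an integer $r\ge|\mathcal X|/\alpha(V_1)^2$, neither depending on $\{d_n\}$, such that $c(\mathcal G_{\rm all},P)=1/g$, and $\{d_n\}$ is strongly consistent for $(\mathcal G_{\rm all},P)$ if and only if $J(g,r)<\infty$.*

*In particular, the penalty (2) with $u=g$ is strongly consistent for every $P$ if $\theta>|\mathcal X|+2$. Under Assumption 1, it fails on $\mathcal G_{\rm all}$ for some positive $P$ if $\theta\le|\mathcal X|/\alpha(V_1)^2+2$.*

Proof of Theorem 3: We use the expansion

$$\alpha(I)=\sum_{S\subseteq I}a(S), \tag{8}$$

which also underlies the characteristic imsets of Studený, Hemmecke and Lindner (2010). It shows that $k(G)\equiv\sum_ja_j\pmod g$ for every $G$. Thus $F(z)\le\|z\|^2/g$, and

$$Q(t)\le\Pr(\chi^2_p\ge gt)\le Ct^{|\mathcal X|/2-1}e^{-gt/2}.$$

Part 1 follows from Theorem 1. We prove part 2 in four steps.

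*Step 1: the distribution.* Put $V_0=V\setminus(V_1\cup V_2)$ and $W_s=V_0\cup V_s$. The *blocks* are the pairs in $M_1\cup M_2$ and the remaining single nodes. Let $P_0$ be a positive distribution under which different blocks are independent and the two variables of each pair are dependent.

Write $\mathbf0$ and $\mathbf1$ for constant configurations, and define

$$P=P_0+\epsilon w,\qquad w(x)=1[x^{V_0}=\mathbf0]\prod_{s=1,2}\big(1[x^{V_s}=\mathbf0]-1[x^{V_s}=\mathbf1]\big).$$

For small $\epsilon>0$ this is a positive distribution. Its marginals on $W_1$ and on $W_2$ are those of $P_0$. If $I$ meets both $V_1$ and $V_2$, the $I$-marginal of $w$ has the same form as $w$, with $V_0,V_1,V_2$ replaced by their intersections with $I$.

We claim that $\epsilon$ can be chosen so that, for every such $I$ and all distinct $i,j\in I$,

$$X^{(i)}\text{ and }X^{(j)}\text{ are dependent given }X^{I\setminus\{i,j\}}. \tag{9}$$

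In the $I$-marginal, let $x^{(i)},x^{(j)}$ range over $\{0,1\}$, and set the other coordinates to zero. The resulting $2\times2$ table has entries $p_{uv}+\epsilon w_{uv}$, where $p_{uv}>0$, $w_{00}=1$ and $w_{01},w_{10}\in\{0,-1\}$. Its determinant is a polynomial in $\epsilon$, and there are two cases.

- If $\{i,j\}=I\cap V_s$ for some $s$, then $w_{11}=-1$ and $w_{01}=w_{10}=0$. The coefficient of $\epsilon^2$ is $-1$.
- Otherwise $w_{11}\in\{0,1\}$. The coefficient of $\epsilon$ is $p_{11}+p_{00}w_{11}-p_{01}w_{10}-p_{10}w_{01}>0$.

Conditional independence would make the determinant vanish. So (9) holds for all but finitely many $\epsilon$, and we fix such a value.

*Step 2: a lower bound on $k$.* Let $G$ be correct, and fix a topological order. Let $I$ be the longest initial segment contained in $W_1$ or in $W_2$, say $I\subseteq W_s$.

The segment ending at any later node $j$ meets both $V_1$ and $V_2$. If a predecessor $i$ were not a parent of $j$, then $X^{(j)}$ would be independent of $X^{(i)}$ given the other predecessors, contrary to (9). So each later node has all its predecessors as parents. Their contributions to $k(G)$ telescope to $|\mathcal X|-\alpha(I)$.

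On $I$ the law is that of $P_0$. Each pair of $M_s$ contained in $I$ is dependent given any other variables of $I$, so it must be linked. Since $a_j\alpha(\pi_j)\ge a_j+\sum_{i\in\pi_j}a_ia_j$, equation (8) gives

$$k(G)\ge|\mathcal X|-1-\sigma_s(I),\qquad \sigma_s(I)=\sum_{S\subseteq I,\ |S|\ge2,\ S\notin M_s}a(S). \tag{10}$$

Equality holds exactly when the links within $I$ are the pairs of $M_s$ contained in $I$.

*Step 3: the optimal structures.* Let $G_s$ be any structure of the following form. The nodes of $W_s$ come first, and the links among them are the pairs of $M_s$, oriented arbitrarily. Every later node has all its predecessors as parents. Such a structure is correct and attains equality in (10) with $I=W_s$.

The sets $W_1$ and $W_2$ carry the same cardinalities, so Assumption 1 gives $\sigma_1(W_1)-\sigma_2(W_2)=g$. It also gives $|W_1|\ge2$ and $W_1\notin M_1$, since otherwise its left side would be at most zero. The term $S=W_1$ therefore shows that $\sigma_1(I)<\sigma_1(W_1)$ for $I\subsetneq W_1$. Also $\sigma_2(I)\le\sigma_2(W_2)$ for $I\subseteq W_2$.

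Consequently the optimal structures are exactly those of the form $G_1$, and $k(G_2)=k_*+g$. Telescoping (3) gives

$$\Pi_{G_s}=\mathrm{Id}-E_{W_s}+\sum_{\text{blocks }\beta\subseteq W_s}E_\beta. \tag{11}$$

In particular, all optimal structures share one projection $\Pi_*$.

*Step 4: the multiplicity.* Let $\mathcal N$ be the intersection of the range of $\Pi_{G_2}$ with the kernel of $\Pi_*$. The ranks of these projections are $k_*+g$ and $k_*$, so $\dim\mathcal N\ge g\ge1$. On $\mathcal N$, the operator $(\Pi_{G_2}-\Pi_*)/g$ acts as multiplication by $1/g$. Together with part 1, this gives $c=1/g$, and Lemma 1(4) applies with $r\ge\dim\mathcal N$.

It remains to show that $\dim\mathcal N\ge\alpha(V_0)=|\mathcal X|/\alpha(V_1)^2$. This is clear if $V_0=\emptyset$.

Otherwise, consider the span of the products $f_0(x^{V_0})f_1(x^{V_1})$ of mean-zero functions. Take $f$ in this span with $f(\mathbf0,\mathbf0)=f(\mathbf0,\mathbf1)$. Such functions form a space of dimension at least

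$$(\alpha(V_0)-1)(\alpha(V_1)-1)-1\ge\alpha(V_0),$$

because $\alpha(V_0)\ge2$ and $\alpha(V_1)\ge4$.

We have $E_{W_1}f=f$. Since $X^{V_0}$ and $X^{V_1}$ are independent, $E_\beta f=0$ for every block $\beta\subseteq W_1$. By (11), $\Pi_*f=0$.

For any function $f'$ of $(x^{V_0},x^{V_2})$,

$$E_P[ff']=E_{P_0}[ff']+\epsilon\{f(\mathbf0,\mathbf0)-f(\mathbf0,\mathbf1)\}\{f'(\mathbf0,\mathbf0)-f'(\mathbf0,\mathbf1)\}=0.$$

The first term vanishes because $X^{V_1}$ is independent of $X^{W_2}$ under $P_0$, and the second by the choice of $f$. Thus $E_{W_2}f=0$, and (11) gives $\Pi_{G_2}f=f$. So $f\in\mathcal N$, which proves the bound on $r$.

Part 2 now follows from Corollary 1, and the final assertions follow from (7). ∎

For a fixed set of cardinalities, each repeated often enough, Theorem 3 determines the leading constant exactly and the second coefficient up to a factor independent of $N$. We do not determine the exact worst-case value of that coefficient, nor the worst-case leading constant for $\mathcal G_{\rm all}$ when Assumption 1 fails. For each individual $P$, Theorem 1 remains applicable in these cases.
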